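# Persistent noise turns decentralized SGD over unstable networks into a posterior sampler

Claude

*Autonomous unpublished manuscript*

*Keywords:* Decentralized learning; Unstable networks; Communication noise; Implicit bias; Reflected Brownian motion

## Abstract

When every message is noisy, decentralized stochastic gradient descent (SGD) is expected to stall at an error floor unless the noise or the mixing weights decay. We show that in classification it need not stall, and we determine what it learns. The algorithm keeps its step size, mixing weights and noise level constant, and reuses stale models during link outages. For linear models and two-layer networks with a positive margin, its weighted training error with $n$ workers and $K$ rounds decays as $1/\sqrt{nK}$. For linear models and two-layer leaky ReLU networks on separable data, the direction of the last iterate converges in law to the uniform distribution on the models that fit the data. This is exactly the Bayes posterior, whatever the step size, noise level, topology, outages and data partition. For leaky ReLU networks of any depth with clipped gradients, the same law emerges on each component of the interpolating set that training reaches. An example shows that noise can thereby lower the test error from about $1/2$ to $O(\log m/m)$ with $m$ examples.

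## 1. Introduction

In decentralized learning, workers alternate local gradient steps with averaging over a graph. On reliable links, $n$ workers reach the stationarity rate $O(1/\sqrt{nK})$ in $K$ rounds [2]. Real links fail for a while, and the models they deliver are perturbed by the channel, by quantization or by a privacy mechanism.

Zheng et al. [1] proposed a simple method for this situation, NRDSGD. Each worker averages the last noisy models it has received and does nothing to suppress the noise. They report that image classifiers tolerate this surprisingly well, especially with many workers and large models. They also state an $O(1/\sqrt{nK})$ bound for general smooth losses.

That bound cannot hold in such generality. Take $f_i(x)=\cos x$, no outages, and Gaussian message noise of variance $\sigma^2$. The average model $\bar x^k$ receives fresh noise of variance $\sigma^2/n$ in each round. Hence, for every step size and every $k\ge1$,
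$$\mathbb E|f'(\bar x^k)|^2\ge\tfrac12\big(1-e^{-2\sigma^2/n}\big).$$
Two questions therefore remain. Why can classifiers be trained under noise that never decays? And how do noise and outages affect the classifier that results?

We study them for the logistic objective
$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1{|\mathcal S_i|}\sum_{s\in\mathcal S_i}\ln\big(1+e^{-q_s(x)}\big).\tag{1}$$
Here $\mathcal S_i$ is the data of worker $i$, and the margin $q_s(x)$ is the label of example $s$ times the output of the model. For homogeneous models, the parameters that fit the data form a cone. Noise carries the model far out in this cone, where the gradient acts only as a reflecting wall.

**Table 1.** Comparison with earlier results.

| Work | Stale models | Noise | Conclusion |
|---|---|---|---|
| DIMIX [5] | ✗ | Damped by decaying mixing | Stationarity at rate $K^{-1/3+\epsilon}$, general smooth losses |
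| Decentralized Langevin [19] | ✗ | Tied to the step size | Biased sampling, strongly convex losses |
| Implicit bias of gradient descent [9,10] | ✗ | None | Maximum-margin or KKT direction |
| **This paper** | ✓ | Any constant level | Error rate $1/\sqrt{nK}$ and exact posterior limit for (1) |

**Main Contributions:**

- We prove that unmodified NRDSGD has no error floor and enjoys linear speedup under arbitrary bounded outages. This covers separable data (Theorem 1) and wide ReLU networks on data that are not linearly separable (Theorem 2).
- We identify the limit law. Any positive noise level replaces the maximum-margin bias by the uniform law on the interpolating cone (Theorem 3). Theorem 4 extends this to deep networks, with no convexity or overparameterization assumption. To our knowledge, both limit theorems are new even for one worker.
- We prove that injected noise can improve generalization in decentralized training. This was observed in [8], and the lack of a proof is noted in [1].

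**Road Map:** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 bounds the training error, and Section 5 finds the limit law. Section 6 treats generalization, and Section 7 concludes.

## 2. Related work

**Decentralized training with noisy links** Under additive noise and constant weights, the network average performs a random walk [3]. The standard remedy is to let the mixing weights decay, or to use two time scales [4–7]. Those results cover broader classes of losses than ours. We leave the random walk in place and use the geometry of classification. Our weighted average of the local models goes back to Tsitsiklis, Bertsekas and Athans [21]. We estimate its weights with the potential method of Coppersmith, Tetali and Winkler for adversarially scheduled random walks [22].

**Learning separable data** Noiseless gradient descent converges in direction to the maximum-margin linear classifier [9]. For homogeneous networks that have fitted the data, its limit directions are KKT points of the margin problem [10]. Decentralized gradient descent on separable data is studied in [11]. Section 4 adapts the perceptron argument [12] and its extensions to leaky ReLU networks [13] and wide ReLU networks [14]. The new difficulty is that the accumulated noise is as large as the model itself.

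**Training as sampling** A uniformly random interpolator is the zero-temperature Gibbs learner of statistical mechanics [15]. Experiments suggest that SGD resembles it [16,17], and it provably generalizes when labels come from a narrow teacher [18]. Guarantees for decentralized and projected Langevin methods need small steps to make the sampling bias small [19,20]. Here the bias vanishes at a fixed step size. We use the Tanaka and Lions–Sznitman estimate for reflected paths [23,24], and the cutoff method of Dirichlet form theory [25].

## 3. Preliminaries

There are $m$ examples $(a_s,y_s)$ with $a_s\ne0$ and $y_s=\pm1$. The sets $\mathcal S_i$ are nonempty, cover all examples, and are otherwise arbitrary. The mixing matrix $W$ is symmetric and stochastic, its graph is connected, and $\omega=\min_iW_{ii}>0$. Its second largest eigenvalue is $\lambda$, with $\lambda=0$ if $n=1$.

**Assumption 1** (*Bounded instability*). In round $k$, the copy of worker $j$'s model held by worker $i$ is $\tau_{ij}^k$ rounds out of date. Here $0\le\tau_{ij}^k\le\tau$ and $\tau_{ii}^k=0$. The outage pattern is arbitrary but fixed in advance.

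**Assumption 2** (*Persistent noise*). Messages are perturbed by $\sigma\zeta_i^k$ with $\sigma>0$. All coordinates of all $\zeta_i^k$ are i.i.d., symmetric, of unit variance, and independent of the data sampling. Their moment generating function is at most $e^{t^2}$ for $|t|\le1$.

This includes Gaussian noise, Laplace noise, and the uniform error of subtractively dithered quantization.

Where $q_s$ is not differentiable, $\nabla q_s$ denotes a fixed measurable choice, such as the output of backpropagation.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $B$ | $\tau+1$ |
| $H$ | $n\big(B\omega^{-B}+2/(1-\lambda)\big)$ |
| $\Omega$ | The interpolating set $\{x:q_s(x)>0\text{ for all }s\}$ |
| $\mathcal N$ | The standard Gaussian measure on $\mathbb R^d$ |
| $\mu_O$ | $\mathcal N$ conditioned on an open cone $O$ |

Under $\mu_O$, the direction $x/|x|$ is uniform on the part of the sphere in $O$. If the labels come from a model drawn from $\mathcal N$, then $\mu_\Omega$ is the Bayes posterior.

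## 4. Decentralized SGD without an error floor

### 4.1. Algorithm

**Algorithm 1** (NRDSGD [1]). Fix $\gamma>0$ and $x^0$, and put $Q_j^k=x^0$ for $k<0$. In round $k=0,1,\dots$, each worker $i$ performs three steps.

1. Aggregate: $x_i^k=\sum_jW_{ij}Q_j^{k-1-\tau_{ij}^k}$.
2. Draw $s$ uniformly from $\mathcal S_i$. Put $p_i^k=\nabla q_s(x_i^k)$, $e_i^k=1/(1+e^{q_s(x_i^k)})$ and $g_i^k=\operatorname{clip}(-e_i^kp_i^k)$.
3. Send $Q_i^k=x_i^k-\gamma g_i^k+\sigma\zeta_i^k$.

Here $\operatorname{clip}(v)=v/\max(1,|v|)$. Clipping is our only addition to [1]. It is inactive in Theorems 1–3.

Outages give some updates more influence than others. To measure this, define the *backward walk*, which moves from $(i,k)$ to $(j,k-1-\tau_{ij}^k)$ with probability $W_{ij}$. At negative times set all delays to zero. Let $G_{ik}(j,l)$ be the probability that the walk from $(i,k)$ visits $(j,l)$. By induction,
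$$x_i^k=x^0+\sum_{0\le l<k}\sum_jG_{ik}(j,l)\,(\sigma\zeta_j^l-\gamma g_j^l).\tag{2}$$
Lemma 1 below shows that the *influence* $\pi_j^l=\lim_{k\to\infty}G_{ik}(j,l)$ exists and does not depend on $i$. With sums over $0\le k<K$ and all $i$, define
$$\Pi_K=\sum_{k,i}\pi_i^k,\qquad V_K=\sum_{k,i}(\pi_i^k)^2,\qquad\mathcal E_K=\frac1{\Pi_K}\sum_{k,i}\pi_i^ke_i^k.$$
The quantity $e_i^k$ is the probability that the model assigns to the wrong label, and a mistake has $e_i^k\ge1/2$. So $2\mathcal E_K$ bounds the weighted training error. Without outages, $\pi_i^k=1/n$ and $\mathcal E_K$ is a plain average.

### 4.2. Theoretical results

In this section $C,C_0,C_1,c$ are absolute positive constants.

**Assumption 3** (*Separability*). Each $q_s$ is continuous and piecewise linear, with $\langle\nabla q_s(x),x\rangle=q_s(x)$. All $\nabla q_s(x)$ lie in a finite subset $\mathcal P$ of the unit ball. Some unit vector $u$ satisfies $\langle u,p\rangle\ge\nu>0$ for all $p\in\mathcal P$.

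Suppose $|a_s|\le1$ and a unit vector $u_0$ separates the data with margin $\nu_0$. Then the linear model satisfies Assumption 3 with $|\mathcal P|\le m$. So does the non-convex two-layer network with neurons $x_{(1)},\dots,x_{(w)}$,
$$q_s(x)=\frac{y_s}{\sqrt w}\sum_{j=1}^w(-1)^j\phi(\langle x_{(j)},a_s\rangle),\qquad\phi(t)=\max(t,\kappa t),\tag{3}$$
for $0<\kappa<1$. As in [13], take $u_{(j)}=(-1)^ju_0/\sqrt w$ and $\nu=\kappa\nu_0$.

**Theorem 1.** *Under Assumptions 1–3, for all $\gamma,\sigma,x^0$ and $K\ge B$,*
$$\mathbb E\,\mathcal E_K\le\frac C{\gamma\nu^2}\left(\sigma\sqrt{\frac{B\ln(2|\mathcal P|)}{nK}}+\frac BK\Big(|x^0|+H(1+\gamma+\sigma)\ln(2nK|\mathcal P|)\Big)\right).$$

Wide networks do not need linear separability. Consider (3) with $\kappa=0$, $w$ even and $|a_s|=1$. Following [14], the data have *tangent margin* $\nu>0$ if some map $v$ with $|v|\le1$ satisfies
$$y_s\,\mathbb E\big[\mathbf 1\{\langle\xi,a_s\rangle>0\}\langle v(\xi),a_s\rangle\big]\ge\nu\quad\text{for all }s,$$
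where $\xi$ is standard Gaussian. Every labeling of pairwise non-parallel inputs has a positive tangent margin.

**Theorem 2.** *Consider this network with tangent margin $\nu$, Gaussian noise and Assumption 1. Let $K\ge B$, $\delta\in(0,1)$, $\Lambda=\ln(2nmwK/\delta)$ and $w\ge C_0\nu^{-24}\Lambda^2$. Draw $x^0$ from $N(0,r_0^2I)$, where $r_0=C_0\sqrt wH(1+\gamma+\sigma)\Lambda$. With probability at least $1-\delta$,*
$$\mathcal E_K\le\frac{C\sqrt\Lambda}{\gamma\nu^6}\left(\sigma\sqrt{\frac B{nK}}+\frac{Br_0}K\right).$$

- **Linear speedup.** The leading terms do not involve the graph or the data partition, and outages cost a factor $\sqrt{\tau+1}$. Corollary 1 shows that the order $\sigma/(\gamma\sqrt{nK})$ is exact.
- **Fair weights.** By Lemma 1, each worker has asymptotically a $1/n$ share of the weight in $\mathcal E_K$.
- **Moving features.** In Theorem 2 the neurons need not stay near their initial values. The noise keeps redrawing the activation patterns.

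### 4.3. Analysis of the training error

**Lemma 1.** *The influences exist and have the following properties.*

1. *$\sum_{l<k}\sum_j|G_{ik}(j,l)-\pi_j^l|\le H$.*
2. *$\sum_j\pi_j^l\le1$, $\Pi_K\ge\lfloor K/B\rfloor$, and $\inf_{j,l}\pi_j^l>0$.*
3. *$V_K\le2\Pi_K/n+2/(1-\lambda)$, and $\big|\sum_{0\le l<K}\pi_j^l-\Pi_K/n\big|\le2/(1-\lambda)$.*

**Proof.** Let $Z$ be the pseudo-inverse of $I-W$. Its entries are at most $1/(1-\lambda)$ in absolute value, and $WZ=ZW=Z-I+\mathbf 1\mathbf 1^\top/n$.

Run two independent backward walks, always moving the one whose time is later, and the first one in a tie. If they are at workers $j,j'$, the next move changes $Z_{jj'}$ by $1/n-\mathbf 1\{j=j'\}$ in expectation, whichever walk moves. So for every bounded stopping time $T$, counted in moves,
$$\big|\mathbb E\,\#\{t<T:j_t=j_t'\}-\mathbb ET/n\big|\le2/(1-\lambda).\tag{4}$$

Suppose the two times differ by at most $B$, a property that the moves preserve. Whenever $j=j'$, the later walk reaches the other one by at most $B$ self-loops with probability at least $\omega^B$. Thus the expected count in (4) before the walks meet is at most $B\omega^{-B}$. By (4), they meet after at most $H$ moves in expectation.

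For starting points $(i,k)$ and $(i',k')$ with $k'\ge k$, first run the second walk until its time is at most $k$. Then proceed as above, and merge the walks when they meet. A point of time below $k$ that only one walk visits is left by a move before the meeting. Hence
$$\sum_{l<k}\sum_j|G_{ik}(j,l)-G_{i'k'}(j,l)|\le H.$$
For fixed $(j,l)$, a discrepancy requires at least $(k-l)/B-1$ such moves. By Markov's inequality, $G_{ik}(j,l)$ is Cauchy as $k\to\infty$, uniformly in $i$. Fatou's lemma gives part 1.

A walk visits each time at most once and cannot skip $B$ consecutive times. Once its time is first at most $l+nB$, it can reach $(j,l)$ within $nB$ moves, by following a path to $j$ and then taking self-loops. This proves part 2.

For part 3, start both walks at a time tending to infinity, and run each until its time is below $K$. Apply (4) from then until both times are negative. The expected number of moves tends to $2\Pi_K$. The expected number of common points with time in $[0,K)$ tends to $V_K$. Each common point is occupied by both walks at once, because the first to arrive waits for the other. This bounds $V_K$. The last claim follows in the same way with one walk frozen at worker $j$. □

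Define the *virtual model* $\bar x^k=N^k+A^k$ and the total push $P_k$ by
$$N^k=x^0+\sigma\sum\pi_j^l\zeta_j^l,\qquad A^k=-\gamma\sum\pi_j^lg_j^l,\qquad P_k=\gamma\sum\pi_j^le_j^l,$$
with sums over $0\le l<k$ and all $j$. Then $\mathcal E_K=P_K/(\gamma\Pi_K)$. By (2) and Lemma 1, for every seminorm $\|\cdot\|$,
$$\|x_i^k-\bar x^k\|\le H\max_{j,\,l<k}\|\sigma\zeta_j^l-\gamma g_j^l\|,\qquad\mathbb E|x_i^k-\bar x^k|\le H(\gamma+\sigma\sqrt d).\tag{5}$$

The next lemma applies the perceptron argument to $A^k$ alone.

**Lemma 2.** *Suppose $|\nabla q_s|\le1$ and $\langle\nabla q_s(x),x\rangle=q_s(x)$. Let $U_k=\max_{i,\,l<k}|\langle p_i^l,x_i^l-A^l\rangle|$. For $1\le k\le K$,*
$$|A^k|^2\le(2U_k+2\ln K+\gamma)P_k+2\gamma.$$

**Proof.** We have $A^{l+1}-A^l=\gamma\sum_i\pi_i^le_i^lp_i^l$. Its length is at most $P_{l+1}-P_l\le\gamma$, so the squared increments sum to at most $\gamma P_k$. If $q$ is the sampled margin, then $\langle p_i^l,A^l\rangle\le q+U_k$. Also $e_i^lq\le e_i^l\ln K+1/K$, because $(q-\ln K)_+e^{-q}\le1/K$. Expand $|A^{l+1}|^2-|A^l|^2$ and sum over $l<k$. □

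**Proof of Theorem 1.** Assumption 3 gives $\nu P_K\le\langle u,A^K\rangle\le|A^K|$. With Lemma 2, this yields
$$P_K\le(2U_K+2\ln K+2\gamma+1)/\nu^2.$$
Use the seminorm $\|v\|=\max_{p\in\mathcal P}|\langle p,v\rangle|$, and put $\Lambda_0=\ln(2|\mathcal P|)$. Lévy's maximal inequality and Assumption 2 give
$$\mathbb E\max_{k\le K}\|N^k-x^0\|\le2\sigma\inf_{0<t\le1}(\Lambda_0/t+tV_K)\le4\sigma\big(\sqrt{\Lambda_0V_K}+\Lambda_0\big).$$
Since $x_i^l-A^l=N^l+(x_i^l-\bar x^l)$, inequality (5) now gives
$$\mathbb EU_K\le|x^0|+4\sigma\sqrt{\Lambda_0V_K}+CH(\gamma+\sigma)\ln(2nK|\mathcal P|).$$
Divide the resulting bound on $\mathbb EP_K$ by $\gamma\Pi_K$. The theorem follows from $\sqrt{V_K}\le\sqrt{2\Pi_K/n}+\sqrt H$ and $\Pi_K\ge K/(2B)$. □

**Proof of Theorem 2.** The entries of $N^k$ are independent centered Gaussians of variance $r_k^2=r_0^2+\sigma^2V_k$. Put $\Theta=C_1\nu^{-6}\sqrt\Lambda$. We choose $C_1$ large and then $C_0$ larger.

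Split the rounds into windows. A new window opens as soon as $r_k$ exceeds $1+c\nu^2$ times its value at the start $k_0$ of the current window. Within a window, $\langle N_{(j)}^k,a_s\rangle$ and $\langle N_{(j)}^{k_0},a_s\rangle$ differ in sign with probability $\arccos(r_{k_0}/r_k)/\pi$. This is at most $\nu/16$ for small $c$. For each window define $u_{(j)}=(-1)^jv(N_{(j)}^{k_0}/r_{k_0})/\sqrt w$, so that $|u|\le1$.

The function $q_s$ is 1-Lipschitz and $\mathbb Eq_s(N^k)=0$. By Gaussian concentration, Hoeffding's inequality, (5) and a union bound, the following hold for all $i,j,s$ and $k<K$ with probability at least $1-\delta$.

- (a) $|q_s(N^k)|\le C\sqrt\Lambda\,r_k$ and $|\langle(x_i^k-\bar x^k)_{(j)},a_s\rangle|\le r_0/\sqrt w$.
- (b) At most $C\Theta\sqrt w$ neurons have $|\langle N_{(j)}^k,a_s\rangle|\le2\Theta r_k/\sqrt w$.
- (c) At most $\nu w/8$ neurons have different signs on $a_s$ at $N^k$ and $N^{k_0}$. Moreover, $\langle u,\nabla q_s(N^{k_0})\rangle\ge3\nu/4$.

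We show $P_k\le\Theta r_k$ by induction. Suppose it holds through round $k$, and let $l\le k$. Each neuron has $|A_{(j)}^l|\le P_l/\sqrt w$. So only the neurons counted in (b) can have different signs at $x_i^l$ and $N^l$. Therefore
$$|\langle p_i^l,x_i^l-A^l\rangle|\le|q_s(N^l)|+C\Theta^2r_l/\sqrt w+r_0\le C\sqrt\Lambda\,r_l.$$
By (b) and (c), we also have $\langle u,p_i^l\rangle\ge\nu/2$.

Since $P_{k+1}\le P_k+\gamma\le2\Theta r_k$, Lemma 2 gives $|A^l|\le C(\Theta\sqrt\Lambda)^{1/2}r_l$ for $l\le k+1$. Over a window, or an initial part of one, $P$ increases by at most $2/\nu$ times the sum of $|A|$ at the two endpoints. The values of $r$ at the window starts grow geometrically, so
$$P_{k+1}\le C\nu^{-3}(\Theta\sqrt\Lambda)^{1/2}r_{k+1}\le\Theta r_{k+1}.$$
This closes the induction. Finally $\mathcal E_K\le\Theta r_K/(\gamma\Pi_K)$, and Lemma 1 gives the stated bound. □

## 5. The model that noisy decentralized SGD learns

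### 5.1. Models

**Assumption 4** (*Homogeneous margins*). Each $q_s$ is continuous, semialgebraic and positively homogeneous of degree $D\ge1$, and $|\nabla q_s|$ grows at most polynomially. Outside a semialgebraic set of dimension at most $d-2$, every zero of $q_s$ has a neighborhood on which $q_s$ is smooth with nonzero gradient.

Linear models satisfy this. So does (3) for $\kappa>0$ and $w\ge2$, because on the kink of one neuron $q_s$ is strictly monotone in another.

It also holds for **every leaky ReLU network**
$$q_s(x)=y_s\,x^{[D]}\phi\big(x^{[D-1]}\cdots\phi(x^{[1]}a_s)\big)$$
with hidden widths at least two, where $x$ consists of all the weight matrices. To see this, first discard the parameters for which an entire hidden layer vanishes on $a_s$. The first such layer imposes at least two independent linear conditions on its weights, so this set has codimension at least two. Elsewhere the gradient in $x^{[D]}$ is nonzero. A kink is then one condition on the hidden weights, and $q_s=0$ is a further condition on $x^{[D]}$.

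### 5.2. Theoretical results

By Lemma 1, $V_K$ grows linearly in $K$. Without outages it equals $K/n$.

**Theorem 3.** *Under Assumptions 1–4, for all $\gamma,\sigma,x^0$ and every worker $i$,*
$$\frac{x_i^K}{\sigma\sqrt{V_K}}\ \Longrightarrow\ \mu_\Omega\qquad(K\to\infty).$$
*In particular, with probability tending to one, every worker classifies all $m$ examples correctly. The direction of its model is asymptotically uniform among all directions that do so.*

**Theorem 4.** *Under Assumptions 1, 2 and 4, let $O$ be a connected component of $\Omega$.*

*(a) Let $x^0=\rho z$ with $z\in O$, and let $k(t)$ be the first round with $\sigma^2V_k\ge\rho^2t$. As $\rho\to\infty$, the process $x_i^{k(t)}/\rho$ converges in law, locally uniformly in $t$, to Brownian motion $R_t$ started at $z$ and normally reflected at $\partial O$. As $t\to\infty$, the law of $R_t/\sqrt t$ tends to $\mu_O$ in total variation.*

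*(b) Let $x^0$ be arbitrary. Draw $\theta$ independently and uniformly from $[0,S]$, and let $k$ be the first round with $V_k\ge e^\theta$. As $S\to\infty$, every vague limit point $\alpha$ of the law of $x_i^k/(\sigma\sqrt{V_k})$ satisfies $\alpha|_O=\alpha(O)\,\mu_O$.*

**Corollary 1.** *In the setting of Theorem 3,*
$$\liminf_{K\to\infty}\sqrt{nK}\;\mathbb E\,\mathcal E_K\ \ge\ \frac\sigma\gamma\int\langle u,z\rangle\,d\mu_\Omega(z)\ >\ 0.$$

- **The network only sets the clock.** In Theorem 3, the graph and the outages enter only through the scalar $V_K$. They have no effect on the limiting classifier.
- **Exact sampling.** Neither a vanishing step size nor a Metropolis correction is needed.
- **Deep networks.** Theorem 4 does not assert that training reaches $\Omega$. Like [10], it describes what happens when it does.

### 5.3. Analysis of the limit law

From now on, constants may depend on the data, the model, the network, $\gamma$, $\sigma$, and fixed compact sets and time horizons. They do not depend on the scale $\rho$.

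Call $z\in\partial\Omega$ *regular* if the margins vanishing at $z$ are smooth near $z$, have nonzero gradients, and have the same zero set there. They are then positive on the same side, since $z\in\overline\Omega$. Let $M$ be the union of $O$ and its regular boundary points. It is a smooth manifold with boundary and is invariant under dilation. Let $\mathbf n$ be its inward unit normal.

The other boundary points can be very singular. The next two lemmas show that the limiting process never reaches them.

**Lemma 3.** *There are Lipschitz functions $\chi_j:M\to[0,1]$ with compact support such that $\chi_j\to1$ almost everywhere and $\int|\nabla\chi_j|^2d\mu_O\to0$.*

**Proof.** Remove the closures of the exceptional sets in Assumption 4. What remains of each zero set is a semialgebraic hypersurface. Two such hypersurfaces meet without locally coinciding only on the relative boundary of their intersection, which has dimension at most $d-2$.

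So the closed set of non-regular points lies in a semialgebraic set of dimension at most $d-2$. Its bounded parts have finite $(d-2)$-dimensional measure, and hence zero Sobolev 2-capacity [26, §4.7]. This gives cutoffs of arbitrarily small $H^1$ cost around those parts. Multiply them by cutoffs of large balls, whose Gaussian energy tends to zero. □

We use two standard facts about smooth boundaries. First, for $z\in O$ and a Brownian motion $\beta$, the equation
$$R_t=z+\beta_t+\int_0^t\mathbf n(R)\,dL$$
has a unique solution in $M$ until it leaves every compact subset of $M$ ([24], with localization). Here $L$ is nondecreasing and grows only on $\partial M$. Second, the process killed at that time has a density $p(t,\cdot)$ that is smooth on $(0,\infty)\times M$. It solves $\partial_tp=\frac12\Delta p$ with $\partial_{\mathbf n}p=0$.

**Lemma 4.** *Let $\mathcal K_0\subset O$ be compact. The following hold uniformly over $z\in\mathcal K_0$. For all $T,\delta>0$, some compact $\mathcal K_1\subset M$ contains the path of $R$ on $[0,T]$ with probability at least $1-\delta$. The law of $R_t/\sqrt t$ tends to $\mu_O$ in total variation.*

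**Proof.** Fix $z$ and write $\mu=\mu_O$. Let $h_r$ be the density, relative to $\mu$, of the killed variable $R_t/\sqrt t$ at $t=e^r$. A change of variables gives
$$\partial_rh=\tfrac12\big(\Delta h-\langle x,\nabla h\rangle\big).$$
Also $\partial_{\mathbf n}h=0$, since $\langle x,\mathbf n(x)\rangle=0$ on the boundary of a cone.

For $a>0$ let $F_a(h)=ah/(a+h)$. This function is concave, and $(F_a')^2/|F_a''|\le a/2$. Integration by parts and Young's inequality give
$$\frac d{dr}\int\chi_j^2F_a(h_r)\,d\mu\ge\frac14\int\chi_j^2|F_a''(h_r)|\,|\nabla h_r|^2d\mu-\frac a2\int|\nabla\chi_j|^2d\mu.$$
Integrate in $r$ and let $j\to\infty$. For $r<r'$ we obtain
$$\int F_a(h_{r'})\,d\mu\ge\int F_a(h_r)\,d\mu+\frac14\int_r^{r'}\!\!\int|F_a''(h_v)|\,|\nabla h_v|^2d\mu\,dv.\tag{6}$$

Letting $a\to\infty$ shows that the mass $\int h_r\,d\mu$ is nondecreasing. It tends to one as $r\to-\infty$, so it always equals one. Thus $R$ is never killed, which is the first claim.

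It now follows from (6) that $\int h_r^2/(a+h_r)\,d\mu=1-\int F_a(h_r)\,d\mu$ is nonincreasing in $r$. Letting $a\to\infty$ again shows that $(h_r)_{r\ge0}$ is uniformly integrable.

Take $a=1$ in (6). Along some sequence $r\to\infty$, the integral $\int|\nabla(1+h_r)^{-1/2}|^2d\mu$ tends to zero. By the Poincaré inequality on balls and the connectedness of $O$, a subsequence of $(1+h_r)^{-1/2}$ tends to a constant in measure. Uniform integrability and unit mass force $h_r\to1$ in $L^1$ along it. By monotonicity, $\int F_1(h_r)\,d\mu\to1/2$ along all $r\to\infty$. Cauchy–Schwarz then gives
$$\Big(\int|h_r-1|\,d\mu\Big)^2\le2\int\frac{(h_r-1)^2}{1+h_r}\,d\mu=8\Big(\frac12-\int F_1(h_r)\,d\mu\Big)\to0.$$

For uniformity, use the mirror coupling in a ball around $z$ contained in $O$. As $z'\to z$, the processes from $z$ and $z'$ merge before time one, and before leaving the ball, with probability tending to one. A finite cover of $\mathcal K_0$ finishes the proof. □

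Put $Y_k=\bar x^k/\rho$ and $t_k=\sigma^2V_k/\rho^2$.

**Lemma 5.** *Fix $T>0$ and a compact $\mathcal K_0\subset O$. Let $\rho\to\infty$, where $x^0$ and a deterministic round $k$ with $t_k\le1$ may depend on $\rho$. Given the history before round $k$, on the event $\{Y_k\in\mathcal K_0\}$, the algorithm can be coupled with a reflected Brownian motion $R$ from $Y_k$ so that*
$$\mathbf 1\{Y_k\in\mathcal K_0\}\max_{l\ge k,\ t_l\le T}|Y_l-R_{t_l-t_k}|\to0\quad\text{in probability}.$$

**Proof.** Write $Y_{l+1}-Y_l=\Xi_l+J_l$, where $\Xi_l=(N^{l+1}-N^l)/\rho$ and $J_l=(A^{l+1}-A^l)/\rho$. There are $O(\rho^2)$ relevant rounds, and $|J_l|\le\gamma/\rho$. By Donsker's theorem for triangular arrays, we can couple the sums $\Xi_k+\dots+\Xi_{l-1}$ with $\beta_{t_l-t_k}$, with uniform error tending to zero in probability. Here $\beta$ is independent of the history before round $k$. Let $\beta$ drive $R$. By Lemma 4, it suffices to work on the event that $R$ stays in a fixed compact $\mathcal K_1\supset\mathcal K_0$ until time $T+1$.

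*The gradient near the boundary.* Cover $\mathcal K_1$ by small balls centered at interior or regular points. Glue the local functions $1$ and $q_s/|\nabla q_s|$ by a partition of unity. This gives $b\in C_c^\infty(\mathbb R^d)$ and $\varepsilon>0$ with the following properties on the $2\varepsilon$-neighborhood of $\mathcal K_1$. The function $b$ is positive exactly on $\Omega$, and vanishes exactly on $\partial M$, where $\nabla b=\mathbf n$. Locally, each $q_s$ either is bounded below by a positive constant or equals $b$ times a smooth positive function. Near $\{b\le0\}$, the second case occurs for some $s$.

Let $\eta=\rho^{-1/2}$. Stop at the first round $l\ge k$ at which one of the following holds:

- $\operatorname{dist}(Y_l,\mathcal K_1)>\varepsilon$;
- $b(Y_l)<-3\eta$;
- some earlier noise vector has $|\zeta|>\ln^2\rho$;
- $t_l>T$.

The third event has vanishing probability. Before stopping, (5) gives $|x_i^l/\rho-Y_l|=o(\eta)$. We claim that
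$$|J_l|\le\rho^{-3}\quad\text{if }b(Y_l)\ge\eta,\tag{7}$$
$$\big|J_l-|J_l|\,\nabla b(Y_l)\big|\le C\eta|J_l|+C\rho^{-3},\tag{8}$$
$$\mathbb E\big[\,|J_l|\ \big|\ \text{past}\big]\ge c/\rho\quad\text{if }b(Y_l)\le-\eta.\tag{9}$$
If $b(Y_l)\ge\eta$, homogeneity makes all margins at least $c\sqrt\rho$. The gradients are then superpolynomially small, which gives (7) and this case of (8). If $|b(Y_l)|\le3\eta$, only the margins that are multiples of $b$ matter. Their unit gradients are within $O(\eta)$ of $\nabla b(Y_l)$, and they enter $J_l$ with nonnegative coefficients. This gives (8). If $b(Y_l)\le-\eta$, some example has negative margin at every worker. Its owner draws it with probability at least $1/m$, and then $|g_i^l|\ge c$. The influences are bounded below and the contributions are aligned, so (9) follows.

*The model stays close to the cone.* By Taylor's formula, (7) and (8),
$$b(Y_{l+1})-b(Y_l)\ge\langle\nabla b(Y_l),\Xi_l\rangle+\tfrac12|J_l|-C\big(|\Xi_l|^2+\rho^{-2}\big).\tag{10}$$
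While the noise bound holds, each step has length $O(\ln^2\rho/\rho)$. So falling below $-3\eta$ requires a run of $j\ge\rho^{1/3}$ rounds with $b\le-\eta$ over which $b$ decreases. By (9) and (10), such a run has drift at least $cj/\rho$. Its martingale increments are sub-exponential at scale $1/\rho$, so Bernstein's inequality bounds its probability by $e^{-cj}$. There are $O(\rho^4)$ possible runs. Hence the second stopping event has vanishing probability.

Summing (10) and taking expectations gives $\mathbb E\sum_l|J_l|\le C$, where the sum runs up to the stopping time. Itô's formula for $b(R)$ likewise gives $\mathbb EL\le C$ up to the exit from $\mathcal K_1$ or time $T+1$.

*Comparison of paths.* Put
$$\tilde Y_t=Y_k+\beta_t+\sum_{l\ge k:\ t_l-t_k<t}J_l,\qquad E_t=\tilde Y_t-R_t.$$
There is a deterministic $\eta'\ge\eta$, tending to zero, such that with probability tending to one $|\tilde Y_t-Y_l|\le\eta'$ whenever $t_l\le t+t_k\le t_{l+1}$. The path $E$ has jumps $J_l$ and continuous part $-\mathbf n(R)\,dL$. We use
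$$\langle\nabla b(z),z-z'\rangle\le b(z)-b(z')+C|z-z'|^2.\tag{11}$$

At a jump, either (7) applies, or $b(\tilde Y)\le C\eta'$ and $b(R)\ge0$. By (8) and (11), $|E|^2$ increases by at most $C(\eta'+|E|^2)|J_l|+C\rho^{-3}$.

When $L$ grows, $b(R)=0$ and $b(\tilde Y)\ge-C\eta'$. By (11), $d|E|^2\le C(\eta'+|E|^2)\,dL$.

Gronwall's inequality now gives, up to the stopping time,
$$\sup_t|E_t|^2\le C\eta'\exp\Big(C\sum_l|J_l|+CL\Big),$$
which tends to zero in probability. This also excludes the first stopping event, and proves the lemma. □

Write $X_k=\bar x^k/(\sigma\sqrt{V_k})=Y_k/\sqrt{t_k}$. By (5), it suffices to prove the limit theorems for the virtual model.

**Lemma 6.** *Let $\mathcal K_0\subset O$ be compact, $\varphi$ bounded and Lipschitz, and $\delta>0$. There is $T>2$ such that, for all large $\rho$ and all rounds with $t_k\le1$ and $|t_{k'}-T|\le1$,*
$$\Big|\mathbb E\Big[\mathbf 1\{Y_k\in\mathcal K_0\}\Big(\varphi(X_{k'})-\int\varphi\,d\mu_O\Big)\Big]\Big|\le\delta.$$

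**Proof.** As $T\to\infty$, the ratio $(t_{k'}-t_k)/t_{k'}$ tends to one. By Lemma 4, we can fix $T$ so that $\mathbb E\varphi(R_{t_{k'}-t_k}/\sqrt{t_{k'}})$ is within $\delta/2$ of $\int\varphi\,d\mu_O$ for every start in $\mathcal K_0$. Apply Lemma 5 with horizon $T+1$. □

**Proof of Theorem 3.** Assumption 3 gives $q_s(x+tu)\ge q_s(x)+\nu t$ for $t\ge0$. So $\Omega$ contains $u$ and is star-shaped about it. In particular it is connected.

It remains to show that the model enters the bulk of $\Omega$. Let $K_1\asymp\rho^2$ be the last round with $t_{K_1}\le1$. By Theorem 1, $\mathbb EP_{K_1}\le C\rho$. Hence $\mathbb E|Y_k|\le C$ for $k\le K_1$. Fix $\epsilon\in(0,1)$. The constants below do not depend on it.

For $p\in\mathcal P$, the function $\psi(x)=(\langle p,x\rangle^2+\epsilon^2\rho^2)^{1/2}$ is convex and 1-Lipschitz. One round of noise never lowers its conditional mean. For large $\rho$, the noise raises that mean by at least $c/(\epsilon\rho)$ when $|\langle p,Y_k\rangle|\le\epsilon$. The gradient lowers $\psi$ by at most $P_{k+1}-P_k$. Summing over the rounds gives
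$$\sum_{k<K_1}\Pr\big(|\langle p,Y_k\rangle|\le\epsilon\big)\le C\epsilon\rho\,\big(\mathbb E\psi(\bar x^{K_1})+\mathbb EP_{K_1}\big)\le C\epsilon\rho^2.$$
Each $q_s(Y_k)$ equals $\langle p,Y_k\rangle$ for some $p\in\mathcal P$. So some $|q_s(Y_k)|$ is at most $\epsilon$ in an expected fraction $O(\epsilon)$ of the rounds.

If some $q_s(Y_k)<-\epsilon$ and all workers are within $\epsilon\rho$ of $\bar x^k$, then $P$ has conditional mean increment at least $c$. This therefore happens in only $O(\rho)$ rounds in expectation. By (5), a larger disagreement has probability $o(1)$.

Let $\mathcal K_0=\{z:|z|\le1/\epsilon,\ \min_sq_s(z)\ge\epsilon\}$. By these estimates and Markov's inequality, some deterministic $k<K_1$ satisfies
$$\Pr(Y_k\in\mathcal K_0)\ge1-C\epsilon-o(1).$$
Apply Lemma 6 with $k'=K$ and $\rho^2=\sigma^2V_K/T$. We get
$$\limsup_{K\to\infty}\Big|\mathbb E\varphi(X_K)-\int\varphi\,d\mu_\Omega\Big|\le\delta+C\epsilon\sup|\varphi|.$$
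Let $\delta$ and $\epsilon$ tend to zero. □

**Proof of Theorem 4.** Part (a) follows from Lemmas 4 and 5 with $k=0$.

For (b), let $k_\theta$ be the first round with $V_k\ge e^\theta$. Take a Lipschitz $\varphi\ge0$ with compact support in $O$. Apply Lemma 6 with $k=k_\theta$, $\rho=\sigma\sqrt{V_k}$ and $k'=k_{\theta+\ln T}$. For large $\theta$,
$$\mathbb E\varphi(X_{k_{\theta+\ln T}})\ge\Pr(X_{k_\theta}\in\mathcal K_0)\int\varphi\,d\mu_O-\delta.$$
Average over $\theta\in[0,S]$. The shift by $\ln T$ changes the average by $O(1/S)$, so
$$\int\varphi\,d\alpha\ge\alpha(\operatorname{int}\mathcal K_0)\int\varphi\,d\mu_O-\delta.$$
Let $\delta\to0$ and let $\mathcal K_0$ exhaust $O$. Then $\alpha|_O\ge\alpha(O)\mu_O$. The two measures have the same mass, so they are equal. □

**Proof of Corollary 1.** We have $\mathbb EP_K\ge\mathbb E\langle u,A^K\rangle=\sigma\sqrt{V_K}\,\mathbb E\langle u,X_K\rangle-\langle u,x^0\rangle$. Moreover, $\langle u,X_K\rangle\ge\langle u,N^K\rangle/(\sigma\sqrt{V_K})$, and the right side is bounded in $L^2$. Theorem 3 and Fatou's lemma give
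$$\liminf_{K\to\infty}\mathbb E\langle u,X_K\rangle\ge\int\langle u,z\rangle\,d\mu_\Omega.$$
The integral is positive, because each line parallel to $u$ meets $\Omega$ in a half-line pointing along $u$. Finally, $\sqrt{V_K}/\Pi_K\ge1/\sqrt{nK}$ by Cauchy–Schwarz. □

## 6. Effect of noise on generalization

Suppose the examples are i.i.d. Let $\operatorname{err}(x)$ be the probability that a fresh example has nonpositive margin.

**A volume bound** The following is the classical PAC-Bayes argument [27]. Over the draw of the sample,
$$\mathbb E\int_\Omega e^{m\operatorname{err}}\,d\mathcal N=\int(1-\operatorname{err})^me^{m\operatorname{err}}\,d\mathcal N\le1.$$
Markov's and Jensen's inequalities turn this into a bound on $\int\operatorname{err}\,d\mu_\Omega$. Since $\operatorname{err}$ is scale invariant and upper semicontinuous, Theorem 3 transfers the bound to the algorithm.

**Corollary 2.** *Suppose Assumptions 1–4 hold for almost every sample. With probability at least $1-\delta$ over the sample,*
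$$\limsup_{K\to\infty}\mathbb E\operatorname{err}(x_i^K)\le\frac{\ln(1/\mathcal N(\Omega))+\ln(1/\delta)}m.$$

**Noise can help** Take a linear model in dimension $d=m^2+2$, with basis $\mathbf e_1,\dots,\mathbf e_d$. With probability $1/2$, let $2ya=(\mathbf e_2-\mathbf e_1)/(2m)$. Otherwise let $2ya=\mathbf e_1+\mathbf e_j$, with $j$ uniform in $\{3,\dots,d\}$. Let $I$ be the set of indices $j$ in the sample. The first type of example appears with probability $1-2^{-m}$, and we assume that it does.

Noiseless gradient descent converges in direction to the maximum-margin classifier [9]. This classifier minimizes $|x|^2$ subject to $x_2-x_1\ge2m$ and $x_1+x_j\ge1$ for $j\in I$. Its first coordinate therefore minimizes
$$t^2+(2m+t)_+^2+|I|(1-t)_+^2.$$
This convex function has derivative $4m-2|I|>0$ at zero, so $x_1<0$. Every unseen index has $x_j=0$ and is misclassified. The test error is at least $(1-1/m)/2$.

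Now choose $t$ with standard Gaussian tail probability $1/(2m)$. The cone $\Omega$ contains the set where $x_2>x_1>t$ and $x_j>-t$ for all $j\in I$. Hence $\mathcal N(\Omega)\ge1/(16m^2)$. By Corollary 2, with probability at least $1-\delta$, Algorithm 1 has limiting expected test error at most $\ln(16m^2/\delta)/m$. This holds for every positive noise level.

## 7. Conclusion

For the classification models studied here, noise that never decays does not stop decentralized SGD from fitting the data, and the training error falls as $1/\sqrt{nK}$. The noise does change the outcome: the algorithm samples uniformly from the interpolating models. Outages and topology affect only the speed of this process.

The results have limits. The transmitted models grow like $\sqrt{K/n}$, so a constant noise level is not a constant signal-to-noise ratio. The outages may not depend on the noise, and the convergence in law comes with no rate. The main open question is which deep networks reach the interpolating set from every initialization, so that $\alpha(\Omega)=1$ in Theorem 4(b).
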